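\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Id}{Id}

\title{A Jensen Inequality for H\"older Regularity and the Sharp Rate of Wasserstein Consensus for Nearby Positive Densities on a Cube}
\author{Claude}
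\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that repeatedly replace their probability measures by local Wasserstein barycenters are known to reach consensus in every dimension, under standard connectivity assumptions. That theorem gives no rate and does not describe the limit. We address both questions for initial densities on $[0,1]^d$ that are positive, H\"older continuous and sufficiently close to one another. The densities stay uniformly positive and H\"older continuous for all time. Every exponential rate of linear consensus on the same network carries over without loss, and the limit is a barycenter of the initial data up to an error superlinear in the initial disagreement. The required closeness is independent of the number of agents and of the network, which may be directed and time-varying. For $d\ge2$, the rate estimate fails without positivity. The main tool is a new Jensen inequality: on small subsets of its sublevel sets, a H\"older-type functional of the log-density becomes convex under barycenters once a multiple of the entropy is added.
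\end{abstract}

\section{Introduction}

The \emph{consensus problem} asks whether agents that average the states of their neighbors come to agree, how fast they do so, and on what. For states in a vector space, all three answers can be read off from products of the weight matrices \cite{DeG,JLM}. On a curved state space this is no longer so. On the circle, for example, a ring of agents can settle in a twisted state and never agree \cite{SS}.

When the states are probability measures, a natural average is the Wasserstein barycenter of Agueh and Carlier \cite{AC}. Bishop and Doucet \cite{BD} introduced the corresponding protocol and analyzed it on the real line. There the quantile functions evolve linearly, so on a fixed connected network the convergence is exponential and the limit is a barycenter of the initial measures. Cisneros-Velarde and Bullo \cite{CB} studied a randomized pairwise version in $\bR^d$. They identified its limit for nearby uniform discrete measures and for compatible families, that is, families whose optimal maps compose to optimal maps. Linear convergence is also known for a different scheme, which averages the positions of a fixed number of atoms linearly \cite{Qiao}.

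Our starting point is the theorem of Jung and Jung \cite{JJ}, who proved that the protocol of \cite{BD} converges for absolutely continuous data in any dimension. They avoid the positive curvature of Wasserstein space by applying the Jensen inequality of \cite{KP} to convex potential energies. Their theorem provides neither a rate nor a description of the limit.

We recover the quantitative theory of \cite{BD} in every dimension, for positive H\"older densities on a cube whose initial disagreement is small. No compatibility or parametric form is assumed. The protocol then converges at the rate of linear consensus, and it computes the barycenter to first order. How small the disagreement must be depends only on the dimension and on the H\"older bounds. It does not deteriorate when the network grows or mixes slowly.

The main obstacle is to propagate regularity. An elliptic estimate for one barycenter loses a constant factor, and the protocol takes infinitely many barycenters. Jensen's inequality loses nothing. However, the classical displacement convex functionals \cite{McC} control neither a pointwise lower bound nor a modulus of continuity of the density. Villani \cite[Open Problem 5.17]{Vil} asked for further useful examples. In one dimension, Carrillo and Slep\v{c}ev \cite{CS} found one involving derivatives, and Kamalinejad \cite{Kam} proved that the Dirichlet energy is semiconvex on small subsets of its sublevel sets near positive densities. We prove an inequality of this restricted kind in all dimensions and for barycenters of arbitrarily many measures. Our functional is the supremum of Stein's square function \cite{Ste} of the log-density. As a consequence, every positive H\"older density on the cube has neighborhoods, within a H\"older class, that are closed under barycenters. They play the role that small convex balls play for averages on manifolds \cite{Ken}. To our knowledge, no such sets were previously known for $d\ge2$.

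Section~\ref{sec:main} describes the protocol and states the results. Section~\ref{sec:aux} collects the analytic tools, and Section~\ref{sec:proof} contains the proofs. Section~\ref{sec:conc} records what remains open.

\section{The Consensus Protocol and Main Results}\label{sec:main}

Let $W_2$ be the quadratic Wasserstein distance on $\mathcal P_2(\bR^d)$. We identify an absolutely continuous measure with its density. For densities $\rho_j$ and weights $\lambda_j\ge0$ summing to one, the barycenter
\[
\bary(\{(\rho_j,\lambda_j)\}_j)=\underset{\nu\in\mathcal P_2(\bR^d)}{\operatorname{argmin}}\sum_j\lambda_jW_2^2(\nu,\rho_j)
\]
exists, is unique and is absolutely continuous \cite{AC,KP}. Given row-stochastic $n\times n$ matrices $\bW(t)=[w_{ij}(t)]$, $t=0,1,\dots$, the agents update by
\begin{equation}\label{update}
\rho_i(t+1)=\bary(\{(\rho_j(t),w_{ij}(t))\}_j).
\end{equation}
Their disagreement is $D(t)=\max_{i,j}W_2(\rho_i(t),\rho_j(t))$.

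For $u\le t$, put
\[
P(t,u)=\bW(t-1)\cdots\bW(u),\qquad
\tau(t,u)=\frac12\max_{i,k}\sum_j|P_{ij}(t,u)-P_{kj}(t,u)|,
\]
with $P(t,t)=I$. The ergodicity coefficient $\tau(t,u)$ is the worst-case factor by which linear consensus, in any normed space, shrinks the diameter of the states between times $u$ and $t$. Linear consensus has rate $q\in(0,1)$ if, for some $\Lambda\ge1$,
\begin{equation}\label{linrate}
\tau(t,u)\le\Lambda q^{t-u}\qquad\text{for all }u\le t.
\end{equation}
For a fixed primitive matrix, $q$ can be any number in $(0,1)$ above the second largest eigenvalue modulus. It can equal that modulus if the modulus is nonzero and the matrix is diagonalizable. The networks of \cite{JJ} are undirected, have self-loops, have positive weights bounded below, and are jointly connected over intervals of bounded length. They satisfy \eqref{linrate} for some $\Lambda$ and $q$. Our main theorem needs none of these assumptions.

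Throughout, $Q=[0,1]^d$, and $C^\alpha$ means Lipschitz when $\alpha=1$.

\begin{theorem}\label{thm:main}
Let $0<\beta<\alpha\le1$, $M>0$ and $\theta=\beta/(2+\beta+d)$. There are $\eps,C>0$, depending only on $d,\alpha,\beta,M$, with the following property. Let $n$ and the row-stochastic matrices $\bW(t)$ be arbitrary, and let $\rho_1(0),\dots,\rho_n(0)$ be probability densities on $Q$ with
\[
\max_i\|\log\rho_i(0)\|_{C^\alpha(Q)}\le M,\qquad D(0)\le\eps.
\]
Then the solution of \eqref{update} satisfies the following.
\begin{enumerate}[(i)]
\item For all $i$ and $t$, the density $\rho_i(t)$ is supported on $Q$, $\|\log\rho_i(t)\|_{C^\beta(Q)}\le C$, and $D(t)\le CD(0)$.
\item For all $i$ and $t$,
\[
W_2\big(\rho_i(t),\bary(\{(\rho_j(0),P_{ij}(t,0))\}_j)\big)\le CD(0)^{1+\theta}.
\]
\item Suppose that $\tau(t,u)\to0$ as $t\to\infty$ for every $u$, and let $\pi$ be the common limit of the rows of $P(t,0)$. Then all $\rho_i(t)$ converge uniformly to one positive density $\rho^*$, and
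\[
W_2(\rho_i(t),\rho^*)\le CD(t),\qquad
W_2\big(\rho^*,\bary(\{(\rho_j(0),\pi_j)\}_j)\big)\le CD(0)^{1+\theta}.
\]
\item If $t_0<\dots<t_k\le t$ and $\tau(t_{l+1},t_l)\le1/4$ for all $l<k$, then $D(t)\le C2^{-k}D(0)$. If \eqref{linrate} holds, then
\[
D(t)\le C'q^tD(0)\qquad\text{for all }t,
\]
where $C'$ depends only on $d,\alpha,\beta,M$ and an upper bound for $\Lambda/q$.
\end{enumerate}
\end{theorem}

\begin{remark}
The rate cannot be improved on any network. Fix $t$, and let $i,k$ attain the maximum defining $\tau(t,0)$. For small $s>0$, give agent $j$ the density $1+s(x_1-\frac12)$ if $P_{ij}(t,0)>P_{kj}(t,0)$, and the density $1$ otherwise. Under \eqref{update} the means evolve linearly. Hence $D(t)\ge\tau(t,0)s/12$, whereas $D(0)\le Cs$.
\end{remark}

The next two statements do not require the agents to start close together. The first says that loss of regularity is the only possible obstruction to the linear rate.

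\begin{corollary}\label{cor}
Let the network satisfy the assumptions of \cite{JJ} listed above, let $q$ be as in \eqref{linrate}, and let the $\rho_i(0)$ be any probability densities on $Q$. If
\[
\liminf_{t\to\infty}\max_i\|\log\rho_i(t)\|_{C^\alpha(Q)}<\infty\quad\text{for some }\alpha\in(0,1],
\]
then the densities converge uniformly to a common limit $\rho^*$, and $W_2(\rho_i(t),\rho^*)=O(q^t)$.
\end{corollary}

We extend every function on $Q$ to $\bR^d$ by reflection, so that it is even and $2$-periodic in each variable. Such functions will be called \emph{symmetric}. The extension preserves $C^\alpha$ norms for $\alpha\le1$.

\begin{theorem}\label{thm:product}
Assume \eqref{linrate}, and let $\alpha\in(0,1)$. Let $\sigma_1,\dots,\sigma_n$ be positive product densities on $Q$ with smooth symmetric extensions. There is $\eps>0$, depending on $\alpha$, on these densities and on the network, such that the conclusion of Corollary~\ref{cor} holds for all probability densities on $Q$ with $\max_i\|\rho_i(0)-\sigma_i\|_{C^\alpha(Q)}\le\eps$.
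\end{theorem}

Positivity cannot be dropped from Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:holes}
Let $d\ge2$, and consider the ring of five agents in which each agent gives weight $1/3$ to itself and to its two neighbors. There is $M$ such that, for all $\eps>0$ and $T\in\mathbb N$, there are smooth probability densities on $Q$ with $\|\rho_i(0)\|_{C^1}\le M$, $0<D(0)\le\eps$ and $D(T)\ge D(0)/2$.
\end{proposition}

We now state the inequality behind these results. Fix $\beta\in(0,1)$. For a continuous $2$-periodic function $h$, with scalar, vector or matrix values, set
\[
dm_x(y)=\frac{dy}{|y-x|^{d+2\beta}},\qquad
[h]_x^2=\int_{\bR^d}|h(y)-h(x)|^2\,dm_x(y),\qquad [h]=\sup_x\,[h]_x .
\]
For a positive continuous probability density $\rho$ on $Q$, define
\[
\cH(\rho)=[\log\rho]^2,\qquad \cE(\rho)=\int_Q\rho\log\rho,\qquad \cK_M=\{\rho:\cH(\rho)\le M\}.
\]
By Lemma~\ref{lem:basic} below, $\cH$ controls the $C^\beta$ norm of $\log\rho$, and it is controlled by the $C^\alpha$ norm for any $\alpha>\beta$.

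\begin{theorem}\label{thm:jensen}
For every $M>0$ there are $K,\eps>0$, depending only on $d,\beta,M$, such that the following hold.
\begin{enumerate}[(i)]
\item If $\rho_1,\dots,\rho_N\in\cK_M$ and $W_2(\rho_j,\rho_l)\le\eps$ for all $j,l$, then for any weights the barycenter $\bar\rho$ satisfies
\[
\cH(\bar\rho)+K\cE(\bar\rho)\le\sum_j\lambda_j\big(\cH(\rho_j)+K\cE(\rho_j)\big).
\]
\item For every $\sigma\in\cK_M$ there is a set $\cC$ that contains all barycenters of finitely many of its elements and satisfies
\[
\{\rho\in\cK_M:W_2(\rho,\sigma)\le\eps\}\subset\cC\subset\cK_{M+1}.
\]
\end{enumerate}
\end{theorem}

\section{Auxiliary results}\label{sec:aux}

Constants $c,C>0$ depend only on $d,\beta,M$, and subscripts indicate further dependence. They never depend on the number of measures or on the weights. Matrices carry the Frobenius norm. We write $\|h\|_*=\|h\|_\infty+[h]$, and $\|h\|_2$ for the normalized $L^2$ norm over a period cell. For symmetric $h$, the latter is the $L^2(Q)$ norm.

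If $g$ is symmetric with mean zero, $\Delta^{-1}g$ denotes the symmetric mean-zero solution of Poisson's equation, and
\[
\|g\|_{-1}=\|\nabla\Delta^{-1}g\|_2=\sup\Big\{\int_Qg\zeta:\ \zeta\text{ smooth and symmetric},\ \|\nabla\zeta\|_2\le1\Big\}.
\]
This is a Hilbert norm. We use the known comparison (see \cite{Loe,Pey})
\begin{equation}\label{compare}
\sqrt a\,W_2(\rho,\sigma)\le\|\rho-\sigma\|_{-1}\le\sqrt b\,W_2(\rho,\sigma)\qquad\text{if }a\le\rho,\sigma\le b\text{ on }Q.
\end{equation}
The first inequality is the Benamou--Brenier bound along the linear interpolation. The second follows from the bound $b$ on the density of the displacement interpolation.

\begin{lemma}\label{lem:basic}
Let $g,h$ be continuous and $2$-periodic, and let $\vartheta=\beta/(1+\beta+d/2)$.
\begin{enumerate}[(a)]
\item We have $|h(x)-h(y)|\le C[h]\,|x-y|^\beta$, and $[h]\le C_\alpha\|h\|_{C^\alpha}$ for $\beta<\alpha\le1$. For $0<R\le1$,
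\begin{equation}\label{point}
|h(x)|\le CR^\beta[h]_x+C_R\|h\|_2.
\end{equation}
\item We have $[gh]\le\|g\|_\infty[h]+\|h\|_\infty[g]$ and $[F(h)]\le\operatorname{Lip}(F)[h]$. If $T-\Id$ is $C^1$ and $2$-periodic with $|DT-I|\le1/2$, then $[h\circ T]\le C[h]$.
\item Every $\rho\in\cK_M$ satisfies $c\le\rho\le C$ and $\|\log\rho\|_{C^\beta}+\|\rho\|_*\le C$.
\item If $\phi$ is symmetric with mean zero, then $\|\phi\|_{C^2}\le C\|\phi\|_{C^{2,\beta}}^{1-\vartheta}\|\nabla\phi\|_2^\vartheta$. If $g$ is symmetric with mean zero, then
\begin{equation}\label{interp}
\|g\|_\infty+\|D^2\Delta^{-1}g\|_\infty\le C\|g\|_{C^\beta}^{1-\vartheta}\|g\|_{-1}^\vartheta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The mean of $|h-h(x)|$ over $B_R(x)$ is at most $CR^\beta[h]_x$. This gives \eqref{point}. It also gives the H\"older bound, on comparing $h(x)$ and $h(y)$ with the mean of $h$ over $B_R(x)\subset B_{2R}(y)$, where $R=|x-y|$. The bound by the $C^\alpha$ norm and part (b) follow from the definition and a change of variables. Part (c) follows from (a) and (b), because $\log\rho$ vanishes somewhere. For (d), mollification at scale $R$ gives
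\[
\|D^2\phi\|_\infty\le CR^\beta\|\phi\|_{C^{2,\beta}}+CR^{-1-d/2}\|\nabla\phi\|_2,
\]
and we optimize in $R$. The Schauder estimate for $\Delta$ then gives \eqref{interp}.
\end{proof}

The next lemma is a Schauder estimate at a single point, proved by Campanato's iteration (see \cite[Chapter 5]{GM}). It is essential that the same point $x$ appears on both sides.

\begin{lemma}\label{lem:schauder}
If $\phi\in C^2(\bR^d)$ is $2$-periodic, then $|D^2\phi(x)|+[D^2\phi]_x\le C[\Delta\phi]_x$ for every $x$.
\end{lemma}

\begin{proof}
Assume that the right-hand side is finite, and put $A=D^2\phi$ and $f=\Delta\phi-\Delta\phi(x)$. Since $\Delta\phi$ has mean zero,
\begin{equation}\label{global}
\|A\|_2=\|\Delta\phi\|_2\le\|f\|_2\le C[\Delta\phi]_x.
\end{equation}
Let $\|\cdot\|_{(R)}$ be the normalized $L^2$ norm on $B_R(x)$, and let $A_R$ be the mean of $A$ over that ball. Let $F$ be the matrix of double Riesz transforms of $f1_{B_R(x)}$, with the sign for which $\Delta F=D^2(f1_{B_R(x)})$. Then $\|F\|_{L^2(\bR^d)}=\|f\|_{L^2(B_R(x))}$, and $A-F$ is harmonic in $B_R(x)$. The interior gradient estimate for harmonic functions gives, for $\kappa\le1/2$,
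\[
\|A-A_{\kappa R}\|_{(\kappa R)}\le C\kappa\|A-A_R\|_{(R)}+C\kappa^{-d/2}\|f\|_{(R)}.
\]
Fix $\kappa$ with $C\kappa^{1-\beta}\le1/2$. For $k\ge0$, set
\[
R_k=\kappa^k,\qquad a_k=R_k^{-\beta}\|A-A_{R_k}\|_{(R_k)},\qquad b_k=R_k^{-\beta}\|f\|_{(R_k)}.
\]
Then $a_{k+1}\le a_k/2+Cb_k$. By Fubini's theorem, $\sum b_k^2\le C[\Delta\phi]_x^2$, and $a_0\le C[\Delta\phi]_x$ by \eqref{global}. Therefore $\sum a_k^2\le C[\Delta\phi]_x^2$.

Since $|A_{R_{k+1}}-A_{R_k}|\le CR_k^\beta a_k$ and $A_{R_k}\to A(x)$, we have
\[
a_k':=R_k^{-\beta}\|A-A(x)\|_{(R_k)}\le C\sum_{l\ge k}\kappa^{\beta(l-k)}a_l.
\]
Summing over annuli and using Young's convolution inequality, we obtain
\[
\int_{B_1(x)}|A-A(x)|^2\,dm_x\le C\sum_k(a_k')^2\le C[\Delta\phi]_x^2.
\]
Moreover, $|A(x)|\le|A_1|+a_0'\le C[\Delta\phi]_x$. By periodicity, the integral over the complement of $B_1(x)$ is at most $C(\|A\|_2^2+|A(x)|^2)$, which completes the proof.
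\end{proof}

We recognize barycenters through the optimality condition of \cite{AC}, in the following form.

\begin{lemma}\label{lem:verify}
Let $\phi_j\in C^2$ be symmetric with $I+D^2\phi_j>0$. Then $T_j=\Id+\nabla\phi_j$ is a diffeomorphism of $\bR^d$ that commutes with the reflections and maps $Q$ onto $Q$. Suppose that continuous densities $\rho_j,\bar\rho$ on $Q$ satisfy
\begin{equation}\label{system}
\sum_j\lambda_j\phi_j=0,\qquad (\rho_j\circ T_j)\det DT_j=\bar\rho\quad\text{for all }j.
\end{equation}
Then $\bar\rho$ is the barycenter. Moreover, for every symmetric $\zeta\in C^2$,
\begin{equation}\label{taylor}
\Big|\int_Q\zeta\Big(\bar\rho-\sum_j\lambda_j\rho_j\Big)\Big|\le\frac12\|D^2\zeta\|_\infty\sum_j\lambda_jW_2^2(\bar\rho,\rho_j).
\end{equation}
\end{lemma}

\begin{proof}
By periodicity, $u_j=|x|^2/2+\phi_j$ is strongly convex, so $T_j=\nabla u_j$ is a diffeomorphism. Symmetry shows that it commutes with the reflections and preserves each hyperplane $\{x_a=k\}$, $k\in\mathbb Z$. Its $a$-th component is strictly increasing in $x_a$. It therefore preserves each slab between consecutive hyperplanes, and hence $Q$.

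Young's inequality reads $\frac12|x-y|^2\ge-\phi_j(x)+\frac12|y|^2-u_j^*(y)$, with equality when $y=T_j(x)$. Thus $T_j$ is optimal from $\bar\rho$ to $\rho_j$. Since $\sum\lambda_j\phi_j=0$, every $\nu$ satisfies
\[
\frac12\sum_j\lambda_jW_2^2(\nu,\rho_j)\ge\sum_j\lambda_j\int_Q\Big(\frac12|y|^2-u_j^*\Big)\rho_j,
\]
with equality for $\nu=\bar\rho$. Finally, \eqref{taylor} follows by expanding $\zeta(T_j(x))$ about $x$, because the first-order terms cancel in the weighted sum.
\end{proof}

Inequality \eqref{taylor} is the Jensen inequality for potential energies used in \cite{JJ}, applied to $\pm\zeta$. We next show that a single step of the protocol preserves regularity, up to a loss in the constant.

\begin{proposition}\label{prop:regular}
For every $M$ there is $M'\ge M$ with the following property. For each $\eta\in(0,1/2]$ there is $\eps=\eps(d,\beta,M,\eta)>0$ such that, whenever $\rho_1,\dots,\rho_N\in\cK_M$ and $\|\rho_j-\rho_l\|_{-1}\le\eps$ for all $j,l$, the system \eqref{system} has a solution for any weights, with
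\[
\bar\rho\in\cK_{M'},\qquad \|D^2\phi_j\|_\infty\le\eta,\qquad [D^2\phi_j]\le C.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the linear problem.} Let $\gamma\in(0,1)$ be chosen below. Take a radial mollification $\hat\rho$ of $\rho_1$ with $\|\hat\rho-\rho_1\|_\infty\le\gamma$. Then $c\le\hat\rho\le C$, $\|\hat\rho\|_*\le C$ and $\|\hat\rho\|_{C^2}\le C_\gamma$. Put $L\phi=-\Div(\hat\rho\nabla\phi)$.

Let $g$ be symmetric with mean zero and $\|g\|_*<\infty$. By Schauder theory, the symmetric mean-zero solution $\psi=L^{-1}g$ belongs to $C^{2,\beta}$. We claim that
\begin{equation}\label{linear}
\|\nabla\psi\|_2\le C\|g\|_{-1},\qquad \|D^2\psi\|_*\le C\|g\|_*+C_\gamma\|\nabla\psi\|_2.
\end{equation}
The first bound is the energy estimate. For the second, apply Lemma~\ref{lem:schauder} to $\Delta\psi=-(g+\nabla\hat\rho\cdot\nabla\psi)/\hat\rho$. This gives $\|D^2\psi\|_*\le C\|g\|_*+C_\gamma\|\nabla\psi\|_*$. By Lemma~\ref{lem:basic}(a) and interpolation, $\|\nabla\psi\|_*\le s\|D^2\psi\|_\infty+C_s\|\nabla\psi\|_2$ for every $s>0$, so the last term can be absorbed.

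\emph{Step 2: a fixed point map.} Let $\cS$ be the set of $N$-tuples of symmetric mean-zero $C^2$ functions with
\[
\|D^2\phi_j\|_*\le\Gamma,\qquad \|\nabla\phi_j\|_2\le\kappa,
\]
where $\Gamma$ and $\kappa$ will be chosen below. This set is convex. It is compact in $(C^2)^N$ by the Arzel\`a--Ascoli theorem and Fatou's lemma. On $\cS$ we have $\|\phi_j\|_{C^2}\le\omega:=C\Gamma^{1-\vartheta}\kappa^\vartheta$, and we will ensure that $\omega\le\eta$. Define
\[
g_j=(\rho_j\circ T_j)\det DT_j-\rho_1+L\phi_j,\qquad \psi_j=L^{-1}\Big(g_j-\sum_l\lambda_lg_l\Big).
\]
The functions $g_j$ are symmetric with mean zero. A fixed point of $\phi\mapsto\psi$ solves \eqref{system}, with $\bar\rho=\rho_1+\sum_l\lambda_lg_l$.

By \eqref{interp}, we may take $\eps$ so small that $\|\rho_j-\rho_1\|_\infty\le\gamma$. Writing $T_j^s=\Id+s\nabla\phi_j$, we then have
\[
\|\rho_j\circ T_j^s-\hat\rho\|_\infty\le C(\gamma+\omega^\beta),\qquad 0\le s\le1.
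\]
Apply Lemma~\ref{lem:basic}(b) to the decomposition
\begin{align*}
g_j={}&(\rho_j\circ T_j-\rho_1)+(\rho_j\circ T_j-\hat\rho)\Delta\phi_j\\
&+(\rho_j\circ T_j)(\det DT_j-1-\Delta\phi_j)-\nabla\hat\rho\cdot\nabla\phi_j.
\end{align*}
This yields $\|g_j\|_*\le C+C(\gamma+\omega^\beta)\Gamma+C_\gamma\omega$.

For a smooth symmetric $\zeta$, differentiating $\int_Q\zeta\circ(T_j^s)^{-1}\rho_j$ in $s$ gives
\[
\int_Q\zeta g_j=\int_Q\zeta(\rho_j-\rho_1)+\int_0^1\!\!\int_Q\nabla\zeta\cdot\Big(\hat\rho I-(\rho_j\circ T_j^s)\det(DT_j^s)(DT_j^s)^{-1}\Big)\nabla\phi_j\,dx\,ds.
\]
Hence $\|g_j\|_{-1}\le\eps+C(\gamma+\omega^\beta)\kappa$. By \eqref{linear}, there is $C_0=C_0(d,\beta,M)\ge1$ such that
\begin{align*}
\|\nabla\psi_j\|_2&\le C_0\eps+C_0(\gamma+\omega^\beta)\kappa,\\
\|D^2\psi_j\|_*&\le C_0+C_0(\gamma+\omega^\beta)\Gamma+C_\gamma(\omega+\|\nabla\psi_j\|_2).
\end{align*}

\emph{Step 3: choice of constants.} Take $\Gamma=4C_0$ and $\gamma=1/(4C_0)$. Next take $\kappa$ so small that $\omega\le\eta$, $C_0\omega^\beta\le1/4$ and $C_\gamma(\omega+\kappa)\le C_0$. Finally, require $\eps\le\kappa/(2C_0)$. Then $\phi\mapsto\psi$ maps $\cS$ into itself. It is continuous from $C^2$ to $H^1$, and these two topologies agree on the compact set $\cS$. Schauder's fixed point theorem provides a solution of \eqref{system}. Since $\log\bar\rho=\log\rho_j\circ T_j+\log\det DT_j$, Lemma~\ref{lem:basic}(b) bounds $\cH(\bar\rho)$ by a constant.
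\end{proof}

The squared Wasserstein distance is not displacement convex for $d\ge2$. On small subsets of $\cK_M$, the equivalent distance $\|\cdot\|_{-1}$ serves as a substitute.

\begin{lemma}\label{lem:distance}
There is $\eps=\eps(d,\beta,M)>0$ such that, if $\sigma,\rho_1,\dots,\rho_N\in\cK_M$ are pairwise within $\eps$ in $\|\cdot\|_{-1}$, then for any weights the barycenter satisfies
\begin{equation}\label{distance}
\|\bar\rho-\sigma\|_{-1}^2+c\sum_j\lambda_jW_2^2(\bar\rho,\rho_j)\le\sum_j\lambda_j\|\rho_j-\sigma\|_{-1}^2.
\end{equation}
\end{lemma}

\begin{proof}
Proposition~\ref{prop:regular} gives $\bar\rho\in\cK_{M'}$. Put $V=\sum_j\lambda_jW_2^2(\bar\rho,\rho_j)$. Minimality of $\bar\rho$ and \eqref{compare} give $V\le C\eps^2$, and therefore $\|\bar\rho-\sigma\|_{-1}\le C\eps$. By \eqref{interp}, the function $\zeta=-\Delta^{-1}(\bar\rho-\sigma)$ satisfies $\|D^2\zeta\|_\infty\le C\eps^\vartheta$. Expanding the squares,
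\[
\sum_j\lambda_j\|\rho_j-\sigma\|_{-1}^2=\|\bar\rho-\sigma\|_{-1}^2+\sum_j\lambda_j\|\rho_j-\bar\rho\|_{-1}^2+2\int_Q\zeta\Big(\sum_j\lambda_j\rho_j-\bar\rho\Big).
\]
By \eqref{compare} and \eqref{taylor}, the last two terms add up to at least $(c-C\eps^\vartheta)V$.
\end{proof}

\section{Proof of main results}\label{sec:proof}

We begin with the Jensen inequality. The idea is to compare the square function of $\log\bar\rho$ at $x$ with that of $\log\rho_j$ at the transported point $T_j(x)$.

\begin{proof}[Proof of Theorem~\ref{thm:jensen}]
Let $\eta\in(0,1/2]$ be a constant, depending only on $d$ and $\beta$, to be fixed in Step 1. By \eqref{compare}, Proposition~\ref{prop:regular} applies once $\eps$ is small.

\emph{Step 1: expansion of the square function.} Fix $x\in\bR^d$ and an index $j$, and write $\phi=\phi_j$, $T=T_j$, $A=D^2\phi$ and $m=m_x$. Define the following functions of $y$:
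\begin{gather*}
u=\log\bar\rho(y)-\log\bar\rho(x),\qquad e=\frac{y-x}{|y-x|},\qquad B=\int_0^1A(x+r(y-x))\,dr,\\
a=A(y)-A(x),\qquad b=B-A(x),\qquad s=|A(x)|+|a|+|b|\le5\eta .
\end{gather*}
Note that $u$ does not depend on $j$, and that $T(y)-T(x)=(I+B)(y-x)$. Changing variables by $T$ and using \eqref{system}, we get the exact formula
\[
[\log\rho_j]_{T(x)}^2=\int(u-p)^2J\,dm,
\]
where
\[
p=\log\det(I+A(y))-\log\det(I+A(x)),\qquad J=\frac{\det(I+A(y))}{|e+Be|^{d+2\beta}}.
\]
Taylor's formula gives, with constants depending only on $d$,
\[
p=\tr a+O(s|a|),\qquad J=1+k+O(s^2),\qquad k=\tr A(y)-(d+2\beta)\,e\cdot Be=O(s).
\]
Consequently,
\begin{align*}
(u-p)^2J&=u^2+(u^2k-2u\tr a)+(\tr a)^2+O\big(u^2s^2+|u|s|a|+s|a|^2\big)\\
&\ge u^2+(u^2k-2u\tr a)+(\tr a)^2-C\eta|a|^2-C\eta^{-1}u^2s^2.
\end{align*}
The integral $\ell_x(\phi)=\int(u^2k-2u\tr a)\,dm$ converges absolutely, and it is \emph{linear} in $\phi$. By Lemma~\ref{lem:schauder},
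\[
\int(\tr a)^2\,dm=[\Delta\phi]_x^2\ge2c_0[A]_x^2,\qquad c_0=c_0(d,\beta)>0.
\]
Fix $\eta$ so that $C\eta\le c_0$ in the preceding lower bound. Integration then gives
\begin{equation}\label{expansion}
[\log\rho_j]_{T(x)}^2\ge[\log\bar\rho]_x^2+\ell_x(\phi)+c_0[A]_x^2-C\int u^2s^2\,dm.
\end{equation}

\emph{Step 2: the error term.} For $R\ge0$, let $\|\cdot\|_{>R}$ denote the norm of $L^2(m)$ on $\{|y-x|>R\}$. Thus $\|a\|_{>0}=[A]_x$. Since $b(y)=\int_0^1a(x+r(y-x))\,dr$, Minkowski's inequality and scaling give
\[
\|b\|_{>R}\le\int_0^1r^\beta\|a\|_{>rR}\,dr.
\]
In particular, $\|b\|_{>0}\le[A]_x$. For $0<R<1$, splitting the integral at $r=R$ gives
\[
\|b\|_{>R}\le R[A]_x+\|a\|_{>R^2}.
\]
By periodicity, $\|a\|_{>R^2}\le C_R(|A(x)|+\|A\|_2)$.

Because $\bar\rho\in\cK_{M'}$, we have $\int u^2\,dm\le M'$ and $|u|\le C\min(1,|y-x|^\beta)$. Treating the regions $|y-x|\le R$ and $|y-x|>R$ separately, we find
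\begin{align*}
\int u^2s^2\,dm&\le3M'|A(x)|^2+3\int u^2(|a|^2+|b|^2)\,dm\\
&\le CR^{2\beta}[A]_x^2+C_R\big(|A(x)|^2+\|A\|_2^2\big).
\end{align*}
Choose $R$ small, and then estimate $|A(x)|$ by \eqref{point} with a still smaller radius. The resulting multiples of $[A]_x^2$ are absorbed by $c_0[A]_x^2$ in \eqref{expansion}. We arrive at
\[
\cH(\rho_j)\ge[\log\rho_j]_{T_j(x)}^2\ge[\log\bar\rho]_x^2+\ell_x(\phi_j)-C\|D^2\phi_j\|_2^2.
\]
In the weighted sum over $j$ the linear terms cancel, since $\sum\lambda_j\phi_j=0$. Taking the supremum over $x$ gives
\begin{equation}\label{semi}
\cH(\bar\rho)\le\sum_j\lambda_j\cH(\rho_j)+C\sum_j\lambda_j\|D^2\phi_j\|_2^2.
\end{equation}

\emph{Step 3: the entropy.} For $|z|\le1/2$ we have $\log(1+z)\le z-z^2/4$. Hence \eqref{system} implies
\[
\cE(\rho_j)=\cE(\bar\rho)-\int_Q\bar\rho\log\det(I+D^2\phi_j)\ge\cE(\bar\rho)-\int_Q\bar\rho\,\Delta\phi_j+c\|D^2\phi_j\|_2^2.
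\]
Summing over $j$ gives
\[
\cE(\bar\rho)\le\sum_j\lambda_j\cE(\rho_j)-c\sum_j\lambda_j\|D^2\phi_j\|_2^2.
\]
Adding a large multiple of this inequality to \eqref{semi} proves (i).

\emph{Step 4: the invariant sets.} Let $K$ and $M'$ now be the constants given by part (i) and Proposition~\ref{prop:regular} for the class $\cK_{M+1}$. For $\sigma\in\cK_M$, set
\[
\cC_r(\sigma)=\Big\{\rho\in\cK_{M+1}:\ \|\rho-\sigma\|_{-1}\le r,\quad \cH(\rho)+K\cE(\rho)\le M+\tfrac12+K\cE(\sigma)\Big\}.
\]
Take $r_0=r_0(d,\beta,M)$ so small that, for $r\le r_0$, part (i), Proposition~\ref{prop:regular} and Lemma~\ref{lem:distance} apply to all finite families in $\cC_r(\sigma)$. By \eqref{interp}, we may also assume that
\begin{equation}\label{entclose}
K|\cE(\rho)-\cE(\sigma)|\le C\|\rho-\sigma\|_\infty\le\tfrac12\qquad\text{if }\rho\in\cK_{M'},\ \|\rho-\sigma\|_{-1}\le r_0.
\end{equation}
Then $\cC_r(\sigma)$ contains every $\rho\in\cK_M$ with $\|\rho-\sigma\|_{-1}\le r$.

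A barycenter $\bar\rho$ of elements of $\cC_r(\sigma)$ belongs to $\cK_{M'}$. It satisfies the two inequalities defining $\cC_r(\sigma)$, by \eqref{distance} and by (i). The second of them and \eqref{entclose} give $\cH(\bar\rho)\le M+1$. Thus $\cC_r(\sigma)$ is closed under barycenters, and (ii) follows from \eqref{compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:basic}(a), the initial densities lie in some $\cK_{M_1}$, with $M_1=M_1(d,\alpha,\beta,M)$. Constants may now depend on $\alpha$ as well. For small $\eps$, the initial densities belong to the set $\cC=\cC_{r_0}(\rho_1(0))$ constructed above with $M_1$ in place of $M$. Hence $\rho_i(t)\in\cC$ for all $i$ and $t$. This proves the H\"older bound in (i). By \eqref{compare}, $D(t)$ is comparable to
\[
S(t)=\max_{i,j}\|\rho_i(t)-\rho_j(t)\|_{-1}.
\]

\emph{Step 1: total dissipation.} For $u\le t$, define
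\[
E_i(t,u)=\sum_{v=u}^{t-1}\sum_{j,l}P_{ij}(t,v+1)\,w_{jl}(v)\,W_2^2(\rho_j(v+1),\rho_l(v)).
\]
Iterating \eqref{distance}, we obtain for every $\sigma\in\cC$
\[
\|\rho_i(t)-\sigma\|_{-1}^2+cE_i(t,u)\le\sum_jP_{ij}(t,u)\|\rho_j(u)-\sigma\|_{-1}^2.
\]
The choice $\sigma=\rho_k(u)$ gives
\begin{equation}\label{dissipation}
\|\rho_i(t)-\rho_k(u)\|_{-1}\le S(u),\qquad E_i(t,u)\le CS(u)^2.
\end{equation}
The choice $\sigma=\rho_k(t)$, together with \eqref{dissipation}, then gives $S(t)\le S(u)$. This completes (i).

\emph{Step 2: comparison with linear consensus.} Put
\[
g_i(t,u)=\rho_i(t)-\sum_jP_{ij}(t,u)\rho_j(u),
\]
and abbreviate this function by $g$. Its $C^\beta$ norm is at most $C$. Telescoping \eqref{taylor} from time $u$ to time $t$ gives
\[
\Big|\int_Q\zeta g\Big|\le\frac12\|D^2\zeta\|_\infty E_i(t,u)
\]
for every symmetric $\zeta\in C^2$. Choose $\zeta=-\Delta^{-1}g$. By \eqref{interp} and \eqref{dissipation},
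\[
\|g\|_{-1}^2\le C\|g\|_{-1}^\vartheta S(u)^2.
\]
Since $2/(2-\vartheta)=1+\theta$, we conclude that
\begin{equation}\label{shadow}
\|g_i(t,u)\|_{-1}\le CS(u)^{1+\theta}\qquad\text{for all }i\text{ and all }u\le t.
\end{equation}
The barycenter in (ii) is the result of a single step of the protocol with weight matrix $P(t,0)$. So \eqref{shadow} applies to it too, and (ii) follows from the triangle inequality and \eqref{compare}.

\emph{Step 3: convergence.} After decreasing $\eps$, \eqref{shadow} gives
\begin{equation}\label{contract}
S(t)\le\tau(t,u)S(u)+CS(u)^{1+\theta}\le\big(\tau(t,u)+\tfrac14\big)S(u).
\end{equation}
Since $S$ is nonincreasing, this proves the first assertion of (iv).

Under the hypothesis of (iii), \eqref{contract} gives $\lim_tS(t)\le S(u)/4$ for every $u$. Hence $S(t)\to0$. By \eqref{dissipation} and \eqref{interp}, all $\rho_i(t)$ converge uniformly to one density $\rho^*$, and $\|\rho_i(t)-\rho^*\|_{-1}\le S(t)$. The limit inherits the bounds in (i).

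The rows of $P(t+1,0)$ are convex combinations of those of $P(t,0)$, and $\tau(t,0)\to0$. They therefore converge to a common vector $\pi$. Letting $t\to\infty$ in \eqref{shadow} with $u=0$ gives
\[
\Big\|\rho^*-\sum_j\pi_j\rho_j(0)\Big\|_{-1}\le CS(0)^{1+\theta}.
\]
As in Step 2, the same bound holds with the $\pi$-barycenter in place of $\rho^*$. This proves (iii).

\emph{Step 4: the exact rate.} Assume \eqref{linrate}, and let $h$ be the least positive integer with $\Lambda q^h\le1/4$. Then $q^{-h}\le4\Lambda/q$, and \eqref{contract} gives $S(kh)\le2^{-k}S(0)$. In vector notation,
\[
\rho(kh)=P(kh,0)\rho(0)+\sum_{l<k}P(kh,(l+1)h)\,g((l+1)h,lh).
\]
Take diameters, and use \eqref{linrate} and \eqref{shadow}. The numbers $y_k=q^{-kh}S(kh)$ then satisfy
\[
y_k\le\Lambda y_0+C\Lambda q^{-h}\sum_{l<k}2^{-l\theta}y_l.
\]
The discrete Gronwall inequality gives $y_k\le\Lambda\exp(C\Lambda^2/q)S(0)$. For $kh\le t<(k+1)h$, we have $S(t)\le S(kh)\le q^{-h}q^ty_k$. This proves the second assertion of (iv).
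\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \cite[Theorem 2.1]{JJ}, $D(t)\to0$ for absolutely continuous data on these networks. Hence the hypotheses of Theorem~\ref{thm:main} hold at some time $t_0$. Apply parts (iii) and (iv) from that time on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Consider first the trajectory $\sigma_i(t)$ starting from the product densities. The quantile function of each factor extends to a smooth increasing diffeomorphism of $\bR$. By Lemma~\ref{lem:verify}, a barycenter of such products is the product obtained by averaging these quantile functions. They therefore evolve linearly and stay in the convex hull of the initial ones. It follows that $\|\log\sigma_i(t)\|_{C^\alpha}$ is bounded and that the disagreement tends to zero.

So Theorem~\ref{thm:main} applies, at some time $t_0$, to all densities sufficiently close in $C^\alpha$ to the $\sigma_i(t_0)$. It remains to prove that the barycenter map is continuous in $C^\alpha$ at each tuple $(\sigma_j)$ of smooth positive symmetric product densities. We discard zero weights, and constants may now depend on the tuple and on the weights.

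Let $\bar\sigma$ be the barycenter, and let $U_j$ be the smooth coordinatewise optimal map from $\bar\sigma$ to $\sigma_j$. Suppose that $\|\rho_j-\sigma_j\|_{C^\alpha}\le\eps$. For small symmetric $\phi_j$, set
\[
T_j=U_j+\nabla\phi_j,\qquad L_j\phi=-\Div(\bar\sigma\,DU_j^{-1}\nabla\phi),\qquad g_j=(\rho_j\circ T_j)\det DT_j-\bar\sigma+L_j\phi_j,
\]
where $DU_j^{-1}$ is the inverse of the Jacobian matrix. By the Piola identity, $-L_j$ is the derivative at zero of $\phi_j\mapsto(\sigma_j\circ T_j)\det DT_j$. Thus $g_j$ is symmetric with mean zero, and
\[
\|g_j\|_{C^\alpha}\le C\big(\eps+\|\phi_j\|_{C^{2,\alpha}}^2\big).
\]
Let $(\psi_j)$ minimize
\[
\sum_j\lambda_j\int_Q\Big(\frac12\bar\sigma\,DU_j^{-1}\nabla\psi_j\cdot\nabla\psi_j-g_j\psi_j\Big)
\]
among symmetric mean-zero tuples with $\sum\lambda_j\psi_j=0$. The Euler--Lagrange equations say that $g_j-L_j\psi_j$ is independent of $j$. After one unknown is eliminated, they form a periodic strongly elliptic system with smooth coefficients. The energy and Schauder estimates \cite[Chapter 5]{GM} give $\|\psi\|_{C^{2,\alpha}}\le C\|g\|_{C^\alpha}$.

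For small $\eps$, the map $\phi\mapsto\psi$ therefore preserves a $C^{2,\alpha}$ ball of radius $C\eps$. It has a fixed point by the compactness argument of Proposition~\ref{prop:regular}. By Lemma~\ref{lem:verify}, the barycenter of the $\rho_j$ is $\bar\sigma+g_j-L_j\phi_j$, which lies within $C\eps$ of $\bar\sigma$ in $C^\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holes}]
We place a twisted state, as in \cite{SS}, inside a hole of the density. Let $z$ be the center of $Q$, let $\sigma$ be a smooth probability density on $Q$ vanishing on $B_{1/4}(z)$, and let $r_0=1/100$. Let $\nu_j(r)$ be the uniform measure on the $N$ points
\[
z+r(\cos\omega,\sin\omega,0,\dots,0),\qquad \omega=\frac{2\pi(k+j/5)}N,\quad k=1,\dots,N.
\]
Put $\rho_j^r=(1-m)\sigma+m\,\nu_j(r)*\chi$, where $\chi$ is a mollifier whose radius is sufficiently small compared with $r_0/N$. Given $N$ and $\chi$, take $m>0$ so small that the data $\rho_j(0)=\rho_j^{r_0}$ satisfy $\|\rho_j(0)\|_{C^1}\le\|\sigma\|_{C^1}+1$ and $D(0)\le\eps$.

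Let $r\in[r_0/2,r_0]$. Each point of $\nu_i(r)$ has a unique nearest point in $\nu_j(r)$, at an angle of at most $2/5$ of the spacing. We claim that it is optimal to leave $\sigma$ fixed and to translate each bump onto the nearest one. Consider the bumps alone. Mass sent between noncorresponding bumps can be recoupled within corresponding bumps at lower cost, and between translates the translation is optimal. The Kantorovich potentials for the bumps can be taken to be at most $(3r_0)^2$. They remain admissible when extended by zero to the support of $\sigma$, which proves the claim.

For the agents $i-1,i,i+1$, the three pairwise plans come from a single coupling. This coupling minimizes the sum of the pairwise costs, so its image under the mean is the barycenter \cite[Section 4]{AC}. Thus one step of the protocol multiplies $r$ by $\frac13\big(1+2\cos\frac{2\pi}{5N}\big)$. Since $D(t)$ is proportional to the current radius, $D(T)\ge D(0)/2$ for large $N$.
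\end{proof}

\section{Conclusion}\label{sec:conc}

For nearby positive H\"older densities on a cube, Wasserstein consensus inherits the rate of linear consensus in every dimension and on every network, and it computes the barycenter to first order. The reason is that H\"older regularity itself obeys a Jensen inequality there, so no regularity is lost over arbitrarily many steps.

The theory is not global. We have not shown that arbitrary positive H\"older densities, far apart from one another, converge exponentially. For the networks of \cite{JJ}, Corollary~\ref{cor} reduces that question to a H\"older bound along a sequence of times. The cube enters through reflection, which keeps the support fixed. On a general convex domain the support of an interpolant can change shape \cite{SW}, and an extension would have to control this moving boundary as well.

\end{document}
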